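# MONOTONE MIXED QUASIVARIATIONAL INEQUALITIES WITH NONCONVEX VALUES: THE CRITICAL EXPONENTS 1/2 AND 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized nonlinear mixed quasivariational inequalities in a Hilbert space $H$. The bifunction is skew-symmetric with solvable auxiliary problems, and the continuous set-valued mappings have compact, possibly nonconvex, values. We assume that a value at any new point can be selected strongly monotonically, and with a prescribed modulus of continuity, relative to $k$ earlier values. For $k=1$, a Hölder exponent greater than $1/2$ guarantees a solution, and the exponent $1/2$ does not if $\dim H\ge3$. For $k=2$, a predictor-corrector method converges for every exponent greater than $1/3$, and solutions may fail to exist below $1/3$ if $\dim H\ge5$. No Hölder condition is needed if $\dim H\le k$, while there are Hölder continuous counterexamples whenever $\dim H\ge2k+1$. For $k=1$ and $\dim H\geq 2$ we also find the exact worst-case residual of deterministic selection methods.

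**AMS Subject Classification:** 47J20, 49J40, 47H04, 47H05

**Key Words:** mixed quasivariational inequality, nonconvex values, Minty-Browder theorem, Nadler selection, predictor-corrector method, critical Hölder exponent

## 1. Introduction

A basic question about a variational inequality is how little regularity is needed for a solution to exist and to be reached by iteration. For single-valued mappings, the theorem of Minty [10] and Browder [3] shows that continuity and strong monotonicity give existence. For set-valued mappings, iterative methods usually follow Nadler [12] and select each new value close to one earlier value. Zhao, Xia, Liu and Kang [14] combined this rule with a three-step predictor-corrector method. Their aim was to solve problems with compact-valued mappings under continuity and monotonicity alone.

In [14] a solution is assumed to exist. Moreover, monotonicity is imposed on all pairs of values, which forces the composite mapping to be single-valued and Lipschitz continuous (Remark 2.1). A similar collapse was pointed out by Liu and Li [9]. A genuinely set-valued theory can impose monotonicity only on suitably selected values. For convex values, solvability under such a relaxed condition was proved by Beyn and Rieger [2] and by Rieger and Weth [13]. Donchev, Farkhi and Mordukhovich [4] studied differential inclusions in which one selected value satisfies both a one-sided estimate and a continuity estimate. If the latter is of Lipschitz type, the strongly monotone equation can be solved without convexity by Nadler's theorem. We know of no corresponding result for weaker moduli.

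This paper shows that, without convexity, the answer depends on the number $k$ of earlier values with which a new value can be made compatible. For strongly monotone problems with Hölder exponent $\nu$ we prove the following.

| Earlier values | A solution always exists if | A solution can fail to exist if |
|---|---|---|
| $k=1$ | $\nu>1/2$ | $\nu\le 1/2$ and $\dim H\ge3$ |
| $k=2$ | $\nu>1/3$ | $\nu<1/3$ and $\dim H\ge5$ |
| $k\ge3$ | $\nu>1/3$ | $\nu<1/(2k-1)$ and $\dim H\ge2k+1$ |

If $\dim H\le k$, every modulus suffices. So a corrector that refers to two values lowers the regularity needed for existence, but in infinite dimensions no finite $k$ restores the Minty-Browder theorem. For $k=1$ we characterize the admissible moduli and show that additional steps cannot improve the worst-case rate of the one-step method. The exact critical exponent for $k\ge3$ is not determined here.

## 2. Preliminaries

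Let $H$ be a real Hilbert space, $C(H)$ the family of its nonempty compact subsets, and $D$ the Hausdorff metric. Suppose that $T,A:H\to C(H)$ are $D$-continuous, $N:H\times H\to H$ is continuous, and $g$ is a homeomorphism of $H$ onto itself. Let $\varphi:H\times H\to\mathbb R$ be *skew-symmetric*, that is,
$$\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y)\ge0,\quad\forall x,y\in H.$$
The problem of [14] is to find $x\in H$, $u\in T(x)$ and $v\in A(x)$ with
$$\langle N(u,v),g(y)-g(x)\rangle+\varphi(g(y),g(x))-\varphi(g(x),g(x))\ge0,\quad\forall y\in H.\tag{2.1}$$
We assume throughout that, for all $a\in H$ and $t>0$, the auxiliary problem
$$\langle w-a,y-w\rangle+t\varphi(y,w)-t\varphi(w,w)\ge0,\quad\forall y\in H,\tag{2.2}$$
has a solution $w$. The algorithm of [14] also relies on solving (2.2). The assumption holds, for example, if $\varphi(y,w)=f(y)+\langle Gw,y\rangle$ with $f$ continuous and convex and $G$ continuous and monotone.

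Put
$$F(x)=\{N(u,v):u\in T(g^{-1}x),\ v\in A(g^{-1}x)\},$$
$$B(x)=\{b\in H:\varphi(y,x)\ge\varphi(x,x)+\langle b,y-x\rangle\ \ \forall y\in H\}.$$
Skew-symmetry makes $B$ monotone. Since (2.2) says that $a\in w+tB(w)$, the operator $B$ is maximal monotone and $w=J_t(a)$, where $J_t=(I+tB)^{-1}$. With $g(x)$ as the new unknown, (2.1) becomes
$$0\in F(x)+B(x).\tag{2.3}$$
The mapping $F$ has compact values and satisfies
$$x_n\to x,\ u_n\in F(x_n)\ \Longrightarrow\ \text{a subsequence of }\{u_n\}\text{ converges to a point of }F(x).\tag{2.4}$$
Our positive results hold for every compact-valued $F$ satisfying (2.4) and every maximal monotone $B$. Our counterexamples are instances of (2.1) with $T=F$, $A=\{0\}$, $N(u,v)=u$, $g=I$ and $\varphi=0$.

**Definition 2.1.** Let $\mu\ge0$, and let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\omega(0)=0$ and
$$3\mu h\le\omega(h)\le C_\omega(1+h),\quad\forall h\ge0,\tag{2.5}$$
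for some constant $C_\omega$. Two pairs $(x,u),(y,v)\in H\times H$ are *compatible* if
$$\langle u-v,x-y\rangle\ge\mu\|x-y\|^2,\qquad\|u-v\|\le\omega(\|x-y\|).$$
A modulus of the form $\omega(h)=L\max\{h^\nu,h\}$, $0<\nu\le1$, is called *Hölder of exponent* $\nu$.

Compatibility at distance $h$ forces $\omega(h)\ge\mu h$. The left inequality in (2.5) is therefore a normalization, achieved by replacing $\mu$ with $\mu/3$.

**Definition 2.2.** Let $k\ge1$. The mapping $F$ is *$(\mu,\omega)$-monotone of order $k$* if there is a nonempty family $\mathcal S$ of finite subsets of the graph of $F$ such that:

(1) every subset of a member of $\mathcal S$ belongs to $\mathcal S$;

(2) any two pairs in the same member of $\mathcal S$ are compatible;

(3) if $S\in\mathcal S$ has at most $k$ elements and $y\in H$, then $S\cup\{(y,v)\}\in\mathcal S$ for some $v\in F(y)$.

Order $k+1$ implies order $k$. Order one holds whenever, for all $x,y$ and $u\in F(x)$, some $v\in F(y)$ makes $(x,u)$ and $(y,v)$ compatible. Applied to $-F$, this is the modified one-sided Lipschitz condition of [4] with constant $-\mu$. It is satisfied by $I-M$ for every compact-valued contraction $M$, so it does not require a continuous selection. Conditions (1) and (3) are modelled on local consistency in constraint satisfaction [7].

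**Remark 2.1.** Suppose that $N$ is $g$-partially relaxed strongly monotone in its two arguments with constants $\alpha$ and $\gamma$, as in [14]. Adding the two defining inequalities gives
$$\langle u-v,z-y\rangle\ge-(\alpha+\gamma)\|x-z\|^2,\quad\forall u\in F(x),\ v\in F(y),\ z\in H.$$
The choice $z=x-(u-v)/(2(\alpha+\gamma))$ yields $\|u-v\|^2\le4(\alpha+\gamma)\langle u-v,x-y\rangle$. Hence $F$ is single-valued and Lipschitz continuous, and it is monotone of every order with $\mu=0$.

We shall use the following form of the theorem of Knaster, Kuratowski and Mazurkiewicz [6].

**Lemma 2.1.** *Let $G_1,\dots,G_l$ be continuous real functions on the simplex of probability vectors $\lambda\in\mathbb R^l$. If $\sum_i\lambda_iG_i(\lambda)\ge0$ for all $\lambda$, then there is a $\lambda$ with $G_i(\lambda)\ge0$ for every $i$.*

Indeed, each $\lambda$ lies in one of the closed sets $\{G_i\ge0\}$ with $\lambda_i>0$, which is the covering hypothesis of [6].

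## 3. Main Results

In this section we give two algorithms, prove the existence theorem, and then establish its sharpness. Except in Corollary 3.1, we assume $\mu>0$.

Let $\mathcal S$ be as in Definition 2.2. Both algorithms start from $x_0,u_0,b_0$ with $\{(x_0,u_0)\}\in\mathcal S$ and $b_0\in B(x_0)$. We write $r_n=u_n+b_n$ and $R_n=\|r_n\|$, and we stop if $R_n=0$.

**Algorithm 3.1** (order one). Given $t_n>0$, compute
$$x_{n+1}=J_{t_n}(x_n-t_nu_n),\qquad b_{n+1}=\frac{x_n-x_{n+1}}{t_n}-u_n,$$
and select $u_{n+1}$ with $\{(x_n,u_n),(x_{n+1},u_{n+1})\}\in\mathcal S$.

**Algorithm 3.2** (order two). Given $t_n>0$, compute the predictor $y_n=x_n-t_nr_n$ and select $v_n$ with $\{(x_n,u_n),(y_n,v_n)\}\in\mathcal S$. Compute the corrector
$$x_{n+1}=J_{t_n}(x_n-t_nv_n),\qquad b_{n+1}=\frac{x_n-x_{n+1}}{t_n}-v_n,$$
and select $u_{n+1}$ with $\{(x_n,u_n),(y_n,v_n),(x_{n+1},u_{n+1})\}\in\mathcal S$.

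In both cases $b_n\in B(x_n)$, so $r_n\in F(x_n)+B(x_n)$.

**Remark 3.1.** Algorithm 3.2 is a variant of the extragradient method of Korpelevich [8]. The distance to a solution, which is used in [14], is not available here: a solution is not yet known to exist, and it need not be compatible with the iterates. We estimate the residual instead, as was done for single-valued Lipschitz mappings in [5].

**Lemma 3.1.** *Write $t=t_n$.*

(a) *In Algorithm 3.1, if $\mu t\le1/2$, then $\|x_{n+1}-x_n\|\le tR_n$ and*
$$R_{n+1}^2\le(1-2\mu t)R_n^2+\omega(tR_n)^2.\tag{3.1}$$

(b) *In Algorithm 3.2, with $a=\|x_{n+1}-y_n\|/t$, we have $\|x_{n+1}-x_n\|\le t(R_n+a)$ and*
$$R_{n+1}^2\le(1-\mu t)R_n^2-(1-2\mu t)a^2+\omega(ta)^2.\tag{3.2}$$

*Proof.* Let $s=(x_n-x_{n+1})/t$.

(a) Since $b_n-b_{n+1}=r_n-s$, the monotonicity of $B$ gives $\langle r_n-s,s\rangle\ge0$. Hence $\|s\|\le R_n$. We have $r_{n+1}=s+u_{n+1}-u_n$, and compatibility gives $\langle u_{n+1}-u_n,s\rangle\le-\mu t\|s\|^2$. Therefore
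$$R_{n+1}^2\le(1-2\mu t)\|s\|^2+\omega(t\|s\|)^2,$$
which implies (3.1).

(b) Here $a=\|r_n-s\|$, so $\|s\|\le R_n+a$. Compatibility with $(y_n,v_n)$ gives
$$\|r_{n+1}-s\|=\|u_{n+1}-v_n\|\le\omega(ta).$$
Compatibility with $(x_n,u_n)$ and the monotonicity of $B$ give $\langle r_n-r_{n+1},s\rangle\ge\mu t\|s\|^2$. Thus
$$\begin{aligned}R_{n+1}^2&=R_n^2-\|r_n-s\|^2+\|r_{n+1}-s\|^2-2\langle r_n-r_{n+1},s\rangle\\&\le R_n^2-a^2+\omega(ta)^2-2\mu t\|s\|^2.\end{aligned}$$
Now (3.2) follows from $2\|s\|^2\ge R_n^2-2a^2$. □

The next lemma uses one earlier value for each dimension.

**Lemma 3.2.** *Let $F$ be $(\mu,\omega)$-monotone of order $k$. Let $Y$ be an affine subspace of dimension $j\le k$, and let $P$ be the orthogonal projection onto its direction space. If $S\in\mathcal S$ has at most $k-j$ elements and $\delta>0$, then there is $(y,v)$ with*
$$y\in Y,\qquad S\cup\{(y,v)\}\in\mathcal S,\qquad\|Pv\|\le\delta.$$

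*Proof.* We use induction on $j$. The case $j=0$ is condition (3) of Definition 2.2.

Let $j\ge1$. Take a hyperplane $Y'$ of $Y$, with corresponding projection $P'$, and a unit vector $e$ parallel to $Y$ and normal to $Y'$. Fix $h>0$. By the induction hypothesis there is $(y_0,v_0)$ with $y_0\in Y'$, $S\cup\{(y_0,v_0)\}\in\mathcal S$ and $\|P'v_0\|\le\mu h/4$. Replacing $e$ by $-e$ if necessary, assume that $\langle v_0,e\rangle\le0$.

Given $(y_i,v_i)$, apply the induction hypothesis to $S\cup\{(y_i,v_i)\}$ and $Y'+(i+1)he$. We obtain a pair $(y_{i+1},v_{i+1})$ compatible with $(y_i,v_i)$ such that $S\cup\{(y_{i+1},v_{i+1})\}\in\mathcal S$ and $\|P'v_{i+1}\|\le\mu h/4$.

Put $c_i=\langle v_i,e\rangle$ and $d_i=\|y_{i+1}-y_i\|\ge h$. Compatibility gives $\mu d_i^2\le h(c_{i+1}-c_i)+\mu hd_i/2$, and hence
$$\frac\mu2d_i^2\le h(c_{i+1}-c_i)\le h\,\omega(d_i)\le C_\omega h(1+d_i).$$
It follows that $d_i\le\eta(h)$, where $\eta(h)$ is independent of $i$ and tends to $0$ with $h$. It also follows that
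$$\mu h/2\le c_{i+1}-c_i\le\omega(\eta(h)).$$
So there is a first index $i$ with $c_i\ge0$, and for this index $\|Pv_i\|\le\mu h/4+\omega(\eta(h))$. This is at most $\delta$ when $h$ is small. □

**Theorem 3.1.** *Under the standing assumptions of Section 2, let $F$ be $(\mu,\omega)$-monotone of order $k$ with $\mu>0$. Then problem* (2.1) *has a solution in each of the following cases:*

(i) $k=1$ *and* $\liminf_{h\to0+}\omega(h)/h^{1/2}=0$;

(ii) $k=2$ *and* $\lim_{h\to0+}\omega(h)/h^{1/3}=0$;

(iii) $\dim H\le k$.

*In case* (i), *use Algorithm 3.1 with the largest $t_n=t>0$ such that*
$$\omega(tR_n)^2\le\mu tR_n^2.\tag{3.3}$$
*In case* (ii), *use Algorithm 3.2 with the largest $t_n=t\in(0,1/(8\mu)]$ such that*
$$2\omega(ta)^2\le a^2+\mu tR_n^2,\quad\forall a\ge0.\tag{3.4}$$
*Then the algorithm either stops at a solution of* (2.3), *or $R_n\to0$ and $\{x_n\}$ converges strongly to a solution $x$ of* (2.3), *with $\|x_n-x\|\le12R_n/\mu$.*

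*Proof.* (i) For each $\delta>0$ there is $h_\delta>0$ with $\omega(h_\delta)^2\le\mu\delta h_\delta$. If $R_n\ge\delta$, then $t=h_\delta/R_n$ satisfies (3.3). By (2.5), every $t$ satisfying (3.3) is at most $1/(9\mu)$. So $t_n$ is well defined, and (3.1) gives
$$R_{n+1}^2\le(1-\mu t_n)R_n^2.$$
If $R_n\ge\delta$ for all $n$, then $t_n\ge h_\delta/R_0$ and $R_n$ decreases geometrically, a contradiction. Thus $R_n\to0$. Moreover,
$$\|x_{n+1}-x_n\|\le t_nR_n\le\frac2\mu(R_n-R_{n+1}).$$

(ii) By the hypothesis and (2.5), for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\omega(h)^2\le\varepsilon h^{2/3}+C_\varepsilon h^2$ for all $h$. Since $(ta)^{2/3}\le(2t+a^2)/3$, we obtain
$$\omega(ta)^2\le\varepsilon t+(\varepsilon+C_\varepsilon t^2)a^2.$$
Given $\delta>0$, take $\varepsilon=\min\{1/4,\mu\delta^2/2\}$. Then some $t_\delta\in(0,1/(8\mu)]$ satisfies (3.4) whenever $R_n\ge\delta$. Condition (3.4) is closed in $t$, so $t_n$ is well defined. From (3.2),
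$$R_{n+1}^2\le\Big(1-\frac{\mu t_n}2\Big)R_n^2-\frac{a^2}4.$$
As before, $R_n\to0$. The same inequality gives $a\le2R_n$, and therefore
$$\|x_{n+1}-x_n\|\le3t_nR_n\le\frac{12}\mu(R_n-R_{n+1}).$$

In both cases $x_n$ converges to some $x$, with $\|x_n-x\|\le12R_n/\mu$. By (2.4), along a subsequence $u_n\to u\in F(x)$, and then $b_n=r_n-u_n\to-u$. The graph of $B$ is closed, so $-u\in B(x)$.

(iii) For $0<\tau\le1$ let $B_\tau=(I-J_\tau)/\tau$. This mapping is monotone and Lipschitz continuous. It satisfies $B_\tau x\in B(J_\tau x)$, and $\|B_\tau p\|\le\|b\|$ whenever $b\in B(p)$; see [1].

Replacing each pair $(x,u)$ by $(x,u+B_\tau x)$ shows that $F+B_\tau$ is monotone of order $k$, with the same $\mu$ and a larger modulus. Lemma 3.2, with $Y=H$ and $S=\emptyset$, yields $\{(x_\tau,u_\tau)\}\in\mathcal S$ with $\|u_\tau+B_\tau x_\tau\|\le\tau$.

Fix $p$ and $b\in B(p)$, and choose $v_\tau\in F(p)$ with $(p,v_\tau)$ compatible with $(x_\tau,u_\tau)$. Then
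$$\mu\|x_\tau-p\|\le\|u_\tau+B_\tau x_\tau-v_\tau-B_\tau p\|\le1+\max_{v\in F(p)}\|v\|+\|b\|.$$
Hence, along a sequence $\tau\to0$, we have $x_\tau\to x$ and $u_\tau\to u\in F(x)$. Consequently $B_\tau x_\tau\to-u$ and $J_\tau x_\tau\to x$, which gives $-u\in B(x)$. □

**Corollary 3.1.** *Let $H$ be finite dimensional, and let $F$ be $(0,\omega)$-monotone of order $k$, where one of* (i)-(iii) *holds. Suppose that there are $p\in H$ and $K>0$ such that $\langle r,x-p\rangle\ge0$ whenever $\|x-p\|>K$ and $r\in F(x)+B(x)$. Then problem* (2.1) *has a solution.*

*Proof.* The mapping $F(x)+\varepsilon(x-p)$ is monotone of order $k$, with constant $\varepsilon$ and modulus $\omega(h)+3\varepsilon h$. Theorem 3.1 gives $x_\varepsilon$ with $-\varepsilon(x_\varepsilon-p)\in F(x_\varepsilon)+B(x_\varepsilon)$. By hypothesis $\|x_\varepsilon-p\|\le K$. Let $\varepsilon\to0$ along a convergent subsequence, and use (2.4) and the closedness of the graph of $B$. □

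We turn to sharpness. All the counterexamples come from the mapping
$$F_0(x)=\{u\in\mathbb R^d:\ \|u-2x\|\le5,\ \|u\|\ge1\}.\tag{3.5}$$
It has nonempty compact values and no zero. The task is to prove that it is nevertheless monotone of order $k$ when $d=2k+1$. Averaging the constraints over a simplex is the method of Minty's extension theorem [11]. Here the average may fall into the forbidden unit ball, and we push it out in an orthogonal direction. The next inequality shows when this displacement is permissible.

**Lemma 3.3.** *Let $k\geq 2$, $l\le k$ and $p>k$. Let $(A_{ij})$ be a symmetric $l\times l$ matrix with nonnegative entries and zero diagonal. For a probability vector $\lambda$, put $a_i=\sum_j\lambda_jA_{ij}$. Then*
$$\sum_i\lambda_ia_i^p+(p-k)\sum_i\lambda_i^2a_i^p\le\frac12\sum_{i,j}\lambda_i\lambda_jA_{ij}^p.$$

*Proof.* We may discard indices with $\lambda_i=0$. Put $\gamma_{ij}=\lambda_j/(\lambda_i+\lambda_j)$. By Bernoulli's inequality,
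$$\sum_{j\ne i}\lambda_j\gamma_{ij}^{-1/(p-1)}\le\sum_{j\ne i}\Big(\lambda_j+\frac{\lambda_i}{p-1}\Big)\le1-\frac{p-k}{p-1}\lambda_i.$$
The $(p-1)$-th power of the right side is at most $e^{-(p-k)\lambda_i}\le(1+(p-k)\lambda_i)^{-1}$. Hölder's inequality therefore gives
$$(1+(p-k)\lambda_i)\,a_i^p\le\sum_{j\ne i}\lambda_j\gamma_{ij}A_{ij}^p.$$
Multiply by $\lambda_i$, sum over $i$, and use $\gamma_{ij}+\gamma_{ji}=1$. □

**Theorem 3.2.** (a) *Let $\dim H\ge3$, and let $\mu>0$ and $\omega$ be as in Definition 2.1, with $\liminf_{h\to0+}\omega(h)/h^{1/2}>0$. Then there is a $D$-continuous mapping $F:H\to C(H)$ which is $(\mu,\omega)$-monotone of order one and has no zero.*

(b) *Let $k\ge2$, $\dim H\ge2k+1$ and $0<\nu<1/(2k-1)$. Then there is a $D$-continuous mapping $F:H\to C(H)$ which is $(1,\omega)$-monotone of order $k$, for a Hölder modulus $\omega$ of exponent $\nu$, and has no zero.*

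*Proof.* We first work with $F_0$ in $\mathbb R^{2k+1}$, where $k=1$ in part (a). To each pair $(x_i,u_i)$ we attach $w_i=u_i-2x_i$. For two pairs put
$$\sigma_{ij}=\langle w_i-w_j,x_i-x_j\rangle+\|x_i-x_j\|^2.$$
Then
$$\langle u_i-u_j,x_i-x_j\rangle=\|x_i-x_j\|^2+\sigma_{ij},\qquad\|u_i-u_j\|^2=\|w_i-w_j\|^2+4\sigma_{ij}.\tag{3.6}$$

*Step 1. A family of candidate values.* Let $(x_i,u_i)$, $1\le i\le l\le k$, lie in the graph of $F_0$ and satisfy $\sigma_{ij}\ge0$. Fix $y$. Choose a unit vector $e$ orthogonal to the at most $2k$ vectors
$$y,\quad x_1,\dots,x_l,\quad w_2-w_1,\dots,w_l-w_1.$$
For a probability vector $\lambda$, let $\bar x,\bar u,\bar w$ be the $\lambda$-averages, and put
$$V=\sum_i\lambda_i\|w_i-\bar w\|^2,\qquad Q=\frac12\sum_{i,j}\lambda_i\lambda_j\sigma_{ij},\qquad h=\|y-\bar x\|,$$
$$z=\bar w+2y,\qquad\theta=(1-\|z\|^2-V)_+.$$
The variance identity, (3.5) and (3.6) give
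$$\|\bar w\|^2\le25-V,\qquad\|\bar u\|^2\ge1-V-4Q.$$
The function $u\mapsto(1-\|u\|^2)_+$ is $2$-Lipschitz and $\|z-\bar u\|=2h$. Hence
$$\theta\le\min\{1,\,4Q+4h\}.\tag{3.7}$$

Consider the affine function
$$\ell(u)=\|u-2y\|^2-\|u\|^2=4\|y\|^2-4\langle u,y\rangle.$$
Let $z'$ be the projection of $z$ onto the closed convex set $\{\ell\le24\}$. This set contains $2y$, so $\|z'-2y\|\le\|z-2y\|\le5$.

We have $\ell(z)\le25-V-\|z\|^2\le24+\theta$. If $z'\ne z$, then $\theta>0$ and so $\|z\|<1$. In that case $4\|y\|^2+4\|y\|>24$, so $\|y\|>2$, and $\|z'-z\|=(\ell(z)-24)/(4\|y\|)$. Put $s=\sqrt{(1-\|z'\|^2)_+}$. In all cases we obtain
$$\|z'-z\|\le\frac\theta8,\qquad s^2\le V+\frac54\theta.\tag{3.8}$$

We claim that
$$v=z'+te\in F_0(y)\quad\text{for some }t\text{ with }|t|\le s.\tag{3.9}$$
If $\|z'\|\ge1$, take $t=0$. Otherwise one of $z'\pm se$ has norm at least $1$, so we can choose $|t|\le s$ with $\|v\|=1$. Since $e\perp y$, we have $\ell(v)=\ell(z')\le24$, that is, $\|v-2y\|\le5$. This proves (3.9).

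Put $w'=z'-2y$. As $z'-z$ is a multiple of $y$, the vector $e$ is orthogonal to $w'-w_i$. It is also orthogonal to $y-x_i$. Therefore the quantity $\sigma$ of the two pairs $(y,v)$ and $(x_i,u_i)$ equals
$$\sigma_i(\lambda)=\langle w'-w_i,y-x_i\rangle+\|y-x_i\|^2,$$
and
$$\|(v-2y)-w_i\|^2\le A_i(\lambda):=\|w'-w_i\|^2+s^2.\tag{3.10}$$
Both $\sigma_i$ and $A_i$ are continuous in $\lambda$. Expanding about the averages gives
$$\sum_i\lambda_i\sigma_i(\lambda)=Q+h^2+\langle z'-z,y-\bar x\rangle\ge Q+h^2-\frac{\theta h}8.\tag{3.11}$$

*Step 2. Order one.* If $l=1$, then $V=Q=0$ and $\theta\le\min\{1,4h\}$. By (3.11), $\sigma_1\ge0$. By (3.8),
$$A_1\le\theta^2/64+5\theta/4\le9h.$$
Thus for every $u\in F_0(x)$ and every $y$ there is $v\in F_0(y)$ such that, with $h=\|y-x\|$,
$$\langle v-u,y-x\rangle\ge h^2,\qquad\|(v-2y)-(u-2x)\|\le3\sqrt h.\tag{3.12}$$
In particular, $F_0$ is $D$-continuous.

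*Step 3. Order $k\ge2$.* Put $p=(1+1/\nu)/2$ and $\delta=p-k>0$. Let $\varepsilon>0$ be a small constant depending only on $k$ and $p$, to be fixed below. Let $\mathcal S$ consist of all sets of at most $k+1$ pairs in the graph of $F_0$ such that
$$\sigma_{ij}\ge\varepsilon\|w_i-w_j\|^{2p}\quad\text{for all }i,j.\tag{3.13}$$
We verify condition (3) of Definition 2.2. It is clear for the empty set. For a member with $1\le l\le k$ elements, use Step 1 and put
$$G_i(\lambda)=\sigma_i(\lambda)-\varepsilon A_i(\lambda)^p.$$
By (3.9) and (3.10), it is enough to find $\lambda$ with $G_i(\lambda)\ge0$ for all $i$. By Lemma 2.1, it is enough to prove that $\sum_i\lambda_iG_i(\lambda)\ge0$ for every $\lambda$.

Let
$$a_i=\sum_j\lambda_j\|w_i-w_j\|^2=\|w_i-\bar w\|^2+V\le100,$$
$$M=\sum_i\lambda_ia_i^p,\qquad E=\sum_i\lambda_i^2a_i^p,\qquad X=Q-\varepsilon M.$$
Lemma 3.3 and (3.13) give
$$X\ge\varepsilon\delta E.\tag{3.14}$$
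Since $\|w_i-\bar w\|\le10$ and $\theta\le1$, (3.8) implies
$$A_i(\lambda)\le\|w_i-\bar w\|^2+\frac{21}8\theta+V+\frac54\theta\le a_i+4\theta.$$

Below, $C,C_1,C_2$ denote constants depending only on $k$ and $p$. Because $\lambda_ia_i^{p/2}\le\sqrt E$, $a_i\le100$ and $p>2$, we have
$$\sum_i\lambda_ia_i^{p-1}\le C\sqrt E,\qquad M^2\le C_2E.$$
Also $(a+4\theta)^p\le a^p+C(\theta a^{p-1}+\theta^p)$ for $a\ge0$, and $\theta^p\le\theta^2$. Young's inequality now gives
$$\sum_i\lambda_iA_i(\lambda)^p\le M+\frac\delta2E+C_1\theta^2.$$
Combining this with (3.11), (3.14) and $\theta h/8\le h^2/4+\theta^2/64$, we obtain
$$\sum_i\lambda_iG_i(\lambda)\ge\frac X2+\frac34h^2-\Big(\frac1{64}+\varepsilon C_1\Big)\theta^2.\tag{3.15}$$
By (3.7),
$$\theta^2\le4X+4\theta(\varepsilon M+h)\le4X+\frac{\theta^2}2+8(\varepsilon M+h)^2,$$
and so $\theta^2\le8X+32\varepsilon^2M^2+32h^2$.

Choose $\varepsilon$ with $32\varepsilon C_2\le\delta$ and $\varepsilon C_1\le1/128$. Then $32\varepsilon^2M^2\le X$ by (3.14), whence $\theta^2\le9X+32h^2$. The right side of (3.15) is at least
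$$\frac X2+\frac34h^2-\frac3{128}(9X+32h^2)\ge0.$$
This proves the extension property.

It remains to check compatibility. Take two pairs satisfying (3.13), and write $h=\|x_i-x_j\|$ and $a=\|w_i-w_j\|$. By (3.6) they satisfy the monotonicity inequality with $\mu=1$. Moreover $\varepsilon a^{2p}\le ah+h^2$, so either $a\le h$ or $\varepsilon a^{2p-1}\le2h$. Thus
$$a\le\max\{h,(2h/\varepsilon)^\nu\}.\tag{3.16}$$
Since $\|u_i-u_j\|\le2h+a$, the pairs are compatible for a Hölder modulus of exponent $\nu$.

*Step 4. Passage to $H$.* Write $H=\mathbb R^{2k+1}\oplus H'$ and put $F_1(x,x')=F_0(x)\times\{2x'\}$. Make all selections in the first component as above. The vectors $w_i$ are unchanged and the numbers $\sigma_{ij}$ can only increase. Hence (3.12), (3.13) and (3.16) persist. The mapping $F_1$ is compact-valued, $D$-continuous and has no zero, which proves (b).

In (a), the hypothesis and (2.5) give $c>0$ with $\omega(h)\ge c\sqrt h$ for all $h$. Take $F(x)=\mu\beta F_1(x/\beta)$, where $\beta>0$ and $9\mu\sqrt\beta\le c$. By (3.12), its selections are strongly monotone with constant $\mu$, and they differ by at most
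$$2\mu h+3\mu\sqrt{\beta h}\le\tfrac23\omega(h)+\tfrac13\omega(h).$$
This proves (a). □

**Remark 3.2.** For $\dim H\ge3$ and fixed $(\mu,\omega)$, Theorems 3.1 and 3.2 show that condition (i) is necessary and sufficient for all problems of order one to be solvable. When $\dim H=\infty$, they also show that no finite order guarantees a solution under continuity alone.

Finally we compare methods. A *selection method of order one* starts from $(x_0,u_0)$. At step $n$ it chooses a point $x_{n+1}$ and an index $j\le n$, deterministically from the earlier data. It then receives an arbitrary $u_{n+1}\in F(x_{n+1})$ such that $(x_{n+1},u_{n+1})$ is compatible with $(x_j,u_j)$. This allows any number of predictor and corrector stages, provided that each value refers to one earlier value, as in the selection rule of [14]. Define
$$\Phi(R)=\min_{h\ge0}\big(R^2-2\mu hR+\omega(h)^2\big)^{1/2},$$
and let $\Phi^n$ denote its $n$-th iterate.

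**Theorem 3.3.** (a) *Let $F$ be $(\mu,\omega)$-monotone of order one. In Algorithm 3.1 take $t_n=h_n/R_n$, where $h_n$ attains the minimum defining $\Phi(R_n)$, and make no move if $h_n=0$. Then $R_n\le\Phi^n(R_0)$.*

(b) *Let $\dim H\ge2$ and $B=0$. For every selection method of order one, every initial pair and every $m$, there are a $D$-continuous $F:H\to C(H)$, $(\mu,\omega)$-monotone of order one, and compatible selections such that $\|u_n\|\ge\Phi^n(\|u_0\|)$ for all $n\le m$.*

*Proof.* By (2.5), every minimizer satisfies $h\le2R/(9\mu)$. Hence
$$\Phi(R)^2=\min_{0\le t\le1/(2\mu)}\big((1-2\mu t)R^2+\omega(tR)^2\big).$$
So $\Phi$ is nondecreasing and $\Phi(R)\le R$. Part (a) follows from (3.1).

For (b), suppose that the method chooses $x_{n+1}$ and $j$, and let $h=\|x_{n+1}-x_j\|$. Take a unit vector $e\perp x_{n+1}-x_j$ with $\langle e,u_j\rangle\ge0$, and return
$$u_{n+1}=u_j+\mu(x_{n+1}-x_j)+\sqrt{\omega(h)^2-\mu^2h^2}\;e.$$
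This pair is compatible with $(x_j,u_j)$, and
$$\|u_{n+1}\|^2\ge\|u_j\|^2-2\mu h\|u_j\|+\omega(h)^2\ge\Phi(\|u_j\|)^2.$$
The lower bound follows by induction. All the answers are values of
$$F(x)=\{u_n+\mu(x-x_n):0\le n\le m\}.$$
This mapping is $D$-continuous. It is of order one, with $\mathcal S$ the family of all sets of at most two compatible pairs in its graph. □

**Remark 3.3.** For $\omega(h)=Lh$ with $L\ge3\mu$ we have $\Phi(R)=(1-\mu^2/L^2)^{1/2}R$. So, in dimension at least two, every selection method of order one needs on the order of $(L/\mu)^2\log(1/\varepsilon)$ selections in the worst case to reduce the residual by a factor $\varepsilon$. If $F$ has order two, then (3.2) with $t_n=1/(2L)$ gives
$$R_{n+1}^2\le\Big(1-\frac\mu{2L}\Big)R_n^2.$$
Algorithm 3.2 then needs only $O((L/\mu)\log(1/\varepsilon))$ selections. The gain comes from the second reference value, and further stages with one reference value cannot replace it.

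**Remark 3.4.** The results above do not decide the endpoint $\nu=1/3$ for order two. For $k\ge3$ and $\dim H\ge2k+1$, they place the critical exponent in $[1/(2k-1),\,1/3]$ without determining it. They also leave open whether continuity alone suffices when $k<\dim H\le2k$.
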